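# Landing on a Memorized Score: Sharp Noise Thresholds for Riemannian Optimization through Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Kharitenko et al. optimize over a data manifold by using a denoiser as a retraction and its Jacobian as a tangent projection. Their error bounds shrink with the noise level $\sigma$, provided that both maps remain uniformly accurate. We determine how far $\sigma$ can be lowered when the denoiser exactly minimizes the training loss on $n$ samples from a $k$-dimensional manifold.

For success from every initial point, both of their algorithms have the same threshold, and we find its exact constant. For $k\ge3$ it lies inside the memorization regime, where the Jacobian tends to zero and the existing guarantees are vacuous. Above it we find the exact exponent of the stationarity error.

From a fixed initial point, their descent method works down to $\sigma\asymp(\log\log n/n)^{1/k}/\sqrt{\log n}$. At this scale it still follows the true Riemannian gradient flow, until it freezes on an explicit level set of the data density. Below this scale it freezes at its starting point for every step size in $(0,1]$.

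## 1 Introduction

Consider minimizing a smooth function over a submanifold $\mathcal M\subseteq\mathbb R^d$,
$$\min_{x\in\mathcal M}f(x),$$
when $\mathcal M$ is known only through samples. Kharitenko, Shen, De Santi, He and Dörfler [1] show that the population denoiser at noise level $\sigma$ and its Jacobian approximate the projection onto $\mathcal M$ and its derivative. For a learned denoiser $v$ they propose the *denoising landing flow* and *denoising Riemannian gradient descent*:
$$\dot x=-v'(x)\nabla f(v(x))+\eta\,(v(x)-x),\tag{DLF}$$
$$x_{t+1}=v\big(x_t-\gamma\,v'(x_t)\nabla f(x_t)\big).\tag{DRGD}$$
Their guarantees [1, Theorems 3 and 5] assume that $v$ and $v'$ are uniformly $\epsilon$-accurate near $\mathcal M$. The resulting errors vanish with $\epsilon+\sigma|\log\sigma|^3$.

With finitely many samples, $\sigma$ cannot be sent to zero freely. On a training set $\mathcal X=\{X_1,\dots,X_n\}$, the denoising loss is minimized by the *empirical denoiser*
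$$v(x)=\sum_iW_i(x)X_i,\qquad W_i(x)=\frac{e^{-\|x-X_i\|^2/2\sigma^2}}{\sum_je^{-\|x-X_j\|^2/2\sigma^2}}.\tag{1}$$
When $n\sigma^k\to0$, this map memorizes. It typically returns the nearest training sample, and its Jacobian is nearly zero. One might expect both algorithms to fail at this point.

They survive beyond it, because leaving a sample takes only a step of length about $\sigma$. A neighbor at distance $r$ contributes about $e^{-r^2/2\sigma^2}$ to the Jacobian, which is enough when $r<\sigma\sqrt{2\log(1/\sigma)}$. The governing parameter is therefore
$$m=n\,\omega_k\,(2\sigma^2\ell)^{k/2},\qquad \ell=\log(1/\sigma),$$
where $\omega_k$ is the volume of the unit ball in $\mathbb R^k$. Where the data density is $\rho$, a ball of that radius holds about $\rho m$ samples.

### 1.1 Our contributions

- **A sharp threshold for all initial points.** Both algorithms have traps far from stationarity when $\rho_{\min}m/\log n$ tends to a limit below one. Both succeed from every start near $\mathcal M$ when the limit exceeds one. For $k\ge3$ we determine the exponent of the error (Theorem 2).

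- **Gradient flow from a vanishing Jacobian.** When $m\asymp\log\log n$, the Jacobian is negligible at almost every step. Nevertheless DRGD follows the Riemannian gradient flow, and it stops for good where the density drops below an explicit value (Theorem 4).

- **A matching lower bound.** If $m$ is below a constant multiple of $\log\log n$, no step size in $(0,1]$ lets DRGD leave its starting point (Theorem 5).

The corresponding sample sizes at noise level $\sigma$ are as follows.

| Requirement | Samples needed |
|---|---|
| Uniformly accurate Jacobian, as assumed in [1] | at least $\sigma^{-k}\ell^{\,1-o(1)}$ |
| DLF and DRGD succeed from every start | order $\sigma^{-k}\ell^{\,1-k/2}$ |
| DRGD succeeds from a given start | order $\sigma^{-k}\ell^{-k/2}\log\ell$ |

### 1.2 Related Work

**Optimization with denoisers.** The closest work is [1]. Zhang et al. [2] analyze a Jacobian-free method with the exact population denoiser. Shen, Hsieh and He [3] obtain finite-sample rates for the projection by restricting the class of scores. These analyses proceed by approximating the projection. Zhou, Zhang and Wright [4] study ascent on an empirical multi-scale log-density, including penalty guidance, and prove proximity to the manifold. We know of no earlier stationarity threshold for DLF or DRGD.

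**Memorization.** The collapse of the empirical score onto the training set is studied in [5, 6], and the loss of tangent directions from its Jacobian in [7]. The work [8] relates the noise level at which iterated denoising releases a training point to the distance of its neighbors. In our setting an objective also acts through the Jacobian, which produces the factor $\sqrt{2\ell}$.

**Random geometry.** The constant in Theorem 2 comes from the largest nearest-neighbor distance, whose asymptotics are due to Penrose [9]. Balancing rare gaps against exponentially small transition rates is familiar from hopping conduction [10]. We also use the standard ODE method of stochastic approximation [11]. That method needs fresh randomness at each step, whereas DRGD reuses one training set. Lemmas 13 and 15 bridge this gap.

## 2 Preliminaries

### 2.1 Manifolds and densities

Let $\mathcal M$ be a compact $C^3$ submanifold without boundary, of dimension $k\ge2$ and reach $\tau$. Write $\mathcal T(r)$ for its open $r$-neighborhood and $\pi$ for the closest-point projection. Let $P_p$ and $P_p^\perp$ be the tangent and normal projections at $p$. On $\mathcal T(\tau/2)$ the map $\pi$ has two bounded derivatives, and $\pi'(p)=P_p$ for $p\in\mathcal M$.

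The samples are independent with law $\mu$, which has a positive Lipschitz density $\rho$ on $\mathcal M$. The objective is $f\in C^2(\mathbb R^d)$, with Riemannian gradient $G(p)=P_p\nabla f(p)$. These objects and the gain $\eta>0$ are fixed, and constants $c,C$ may depend on them.

### 2.2 The empirical score

From now on $v$ is given by (1), so that
$$v'(x)=\sigma^{-2}\sum_iW_i(x)(X_i-v(x))(X_i-v(x))^\top .$$
We let $n\to\infty$, with $\sigma$ and $\gamma\in(0,1]$ depending on $n$. We assume throughout that $n\sigma^k\le(\log n)^{O(1)}$.

The notation $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is smaller than every negative power of $\log n$. "With high probability" (w.h.p.) means with probability tending to one. A sample $X$ is a *trap* for an algorithm if the closed ball $\bar B(X,\sigma/2)$ is forward invariant.

## 3 The memorized score is not a tangent projection

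We first record that the accuracy hypothesis of [1] fails at our thresholds.

**Proposition 1.** *The following limits hold in probability.*

1. *If $n\sigma^k\le(\log n)^{1-\theta}$ for some $\theta>0$, then $\min_i\|v'(X_i)\|\to0$.*
2. *If $n\sigma^k\to0$, $p\in\mathcal M$ is fixed and $A$ is the sample nearest to $p$, then $\|v(p)-A\|/\sigma\to0$ and $v'(p)\to0$.*

In either case $\sup_{p\in\mathcal M}\|v'(p)-P_p\|\ge1-o(1)$. The proof is in Appendix B.

## 4 Landing and descent from every initial point

As in [1], we judge DLF by its worst accumulation point and DRGD by its best:
$$\mathcal E_{\rm DLF}=\sup_{x(0)\in\mathcal T(\tau/4)}\limsup_{t\to\infty}\|G(\pi(x(t)))\|,\qquad \mathcal E_{\rm DRGD}=\sup_{x_0\in\mathcal T(\tau/4)}\liminf_{t\to\infty}\|G(\pi(x_t))\|.$$

**Theorem 2.** *Suppose that $f|_{\mathcal M}$ is a Morse function and $m/\log n\to\Theta\in[0,\infty]$. Let $\rho_{\min}=\min_{\mathcal M}\rho$, and let $\rho_*$ be the minimum of $\rho$ over the critical points.*

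1. *If $\Theta\rho_{\min}<1$, then w.h.p. some sample $X$ with $\|G(X)\|\ge c$ is a trap for DLF, and for DRGD with every $\gamma\le1$.*

2. *Let $\Theta\rho_{\min}>1$, $\gamma=n^{-o(1)}$ and $\gamma\log n\to0$. Set*
$$\alpha=(\Theta\rho_*)^{-2/(k-2)}\quad\text{if $k\ge3$ and $\Theta<\infty$},\qquad \alpha=0\quad\text{otherwise}.$$
*Then w.h.p. all orbits from $\mathcal T(\tau/4)$ accumulate within $\tilde O(\sigma)$ of $\mathcal M$, and both errors are at most $\sigma^{1-\alpha-o(1)}$.*

3. *If $\alpha>0$ in part 2, then w.h.p. both errors equal $\sigma^{1-\alpha+o(1)}$.*

The proof is in Appendix B.

**Remark 3.** At the threshold, $n\sigma^k\asymp(\log n)^{1-k/2}$. For $k\ge3$ there is therefore a window
$$(\log n)^{1-k/2}\ll n\sigma^k\ll1$$
in which the denoiser memorizes, yet both algorithms reach error $\sigma^{1-o(1)}$ from every start.

## 5 Descent from a fixed initial point

A single run of DRGD visits few samples, so it can miss the traps in Theorem 2. Fix $p_0\in\mathcal M$ with $G(p_0)\ne0$, and start from $x_0=v(p_0)$. Let $\phi$ solve $\dot\phi=-G(\phi)$ with $\phi(0)=p_0$.

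**Theorem 4 (Main).** *Let $\gamma=(\log n)^{-a}$ with $a>3$, and let $m/\log\log n\to\beta\in(0,\infty)$. Define*
$$\rho_c=\frac{a+1}{\beta},\qquad s_c=\inf\{s\ge0:\rho(\phi(s))\le\rho_c\}.$$

1. *For each $S\in(0,s_c)$ there are a random index $T\le(\log n)^{a+1+o(1)}$ and random times $0=s_0<\dots<s_T$ such that, in probability,*
$$s_T\to S,\qquad \max_{t\le T}\|x_t-\phi(s_t)\|\to0 .$$

2. *Suppose that $s_c<\infty$ and $\rho(\phi(s))<\rho_c$ for all $s>s_c$ close to $s_c$. Then part 1 also holds with $S=s_c$. Moreover, w.h.p. all iterates $x_t$ with $t\ge T$ lie within $\sigma$ of one training sample.*

Thus the run stops at $\phi(s_c)$, which is not a critical point of $f$. If instead $\rho_{\min}>\rho_c$, then $s_c=\infty$, and part 1 gives $\inf_t\|G(\pi(x_t))\|\to0$ in probability.

The scale $\log\log n$ cannot be improved by tuning the step size.

**Theorem 5.** *If $\limsup\,\rho(p_0)\,m/\log\log n<1$, then for every choice of $\gamma=\gamma_n\in(0,1]$,*
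$$\sup_{t\ge0}\|x_t-p_0\|\to0\quad\text{in probability}.$$

Both theorems are proved in Appendices C and D.

**Remark 6.** Together, the theorems show that the smallest usable noise level has order
$$\frac1{\sqrt{\log n}}\Big(\frac{\log\log n}{n}\Big)^{1/k}.$$
For uniform data they locate it within a factor $4^{1/k}+o(1)$.

## 6 Conclusion and Future Work

For the exact minimizer of the training loss, the small-noise limit of DLF and DRGD is set by isolated samples, and they keep working after the Jacobian has ceased to be accurate. Our results are asymptotic in fixed dimension and do not cover regularized networks. The exact constant in Remark 6 remains open, as does the threshold for a single trajectory of DLF.

## A Deterministic estimates

For $p,q\in\mathcal M$ we have $\|P_p^\perp(q-p)\|\le\|q-p\|^2/2\tau$ by [12, Theorem 4.18]. Hence, for $x\in\mathcal T(\tau/2)$, $p=\pi(x)$ and $\nu=\|x-p\|$,
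$$\big|\,\|x-q\|^2-\nu^2-\|q-p\|^2\,\big|\le(\nu/\tau)\|q-p\|^2.\tag{2}$$
On $\mathcal M\cap B(p,r)$, the graph chart $q\mapsto P_p(q-p)$ distorts distances by a factor $1+O(r)$. In this chart $\mu$ has density $\rho(p)(1+O(r))$.

For a large constant $K$, put
$$h=K\max\{\sigma\sqrt\ell,\ (\log n/n)^{1/k}\},\qquad\text{so that } nh^k=\tilde O(1).$$
Call a finite subset of $\mathcal M$ *good* if it has at most $2n$ points, meets every $B(p,h)$ with $p\in\mathcal M$, and has at most $Cnh^k$ points in every $B(p,3h)$. By Chernoff's bound on an $h/2$-net, our sample is good with probability $1-O(1/n)$. The same holds for a Poisson process of intensity $n\mu$. If $m\ge c$, then $h=\tilde O(\sigma)$ and $\log n\sim k\ell$.

**Lemma 7 (Localization).** *Suppose that $|\mathcal X|\le2n$, $x\in\mathcal T(\tau/2)$, $p=\pi(x)$, and $\mathcal X$ meets $B(p,r)$, where $r\ge K\sigma\sqrt\ell$. For $r'\ge3r$, the total weight outside $B(p,r')$ is at most $2ne^{-r'^2/6\sigma^2}\le\sigma^{20}$. For bounded vectors $g$,*
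$$\|v(x)-p\|\le4r,\qquad\|P_p^\perp(v(x)-p)\|\le Cr^2,$$
$$\|v'(x)\|\le Cr^2/\sigma^2,\qquad g^\top v'(x)g\le C(\|P_pg\|+r)^2r^2/\sigma^2.$$

*Proof.* By (2), $\|x-X\|^2-\nu^2$ is at most $3r^2/2\le r'^2/6$ for one sample $X$. It is at least $r'^2/2$ for samples outside $B(p,r')$. This gives the weight bound. For the other claims, bound each variance by the second moment about $p$ and use the reach inequality. ∎

In particular, if $\mathcal X$ is good and $h=\tilde O(\sigma)$, then for bounded $g$,
$$\|P_{\pi(x)}g\|=\tilde O(\sigma)\quad\Longrightarrow\quad g^\top v'(x)g=\tilde O(\sigma^2),\quad\|v'(x)g\|=\tilde O(\sigma).\tag{3}$$

**Lemma 8 (Traps).** *Let $\mathcal X$ be good, and let $X\in\mathcal X$ have no other sample within distance $r\ge2\sigma$. Put $\zeta=e^{-(r/\sigma-2)^2/2}+\sigma^{10}$. Then $\|v'\|=\tilde O(\zeta)$ on $\bar B(X,\sigma)$. If*
$$\zeta\,(1+\gamma\|G(X)\|/\sigma)$$
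*is negligible, then $X$ is a trap for DRGD. If this holds with $\gamma=1$, then $X$ is also a trap for DLF.*

*Proof.* Let $x,x'\in\bar B(X,\sigma)$, and put $u_j=\|X_j-X\|/\sigma$ for the other samples. Comparing with the weight of $X$ gives $W_j(x)\le e^{-u_j^2/2+u_j}$. Splitting the sum at distance $3h$, we get
$$\sum_jW_j(x)(1+u_j)^4\le C\sum_je^{-(u_j-2)^2/2}=\tilde O(\zeta).$$
Also $|\langle\nabla f(x'),X_j-X\rangle|\le C\sigma(1+u_j)^2(\|G(X)\|+\sigma)$. Taking moments about $X$ and using $\|v'g\|^2\le\|v'\|\,g^\top v'g$ yields
$$\|v(x)-X\|=\tilde O(\sigma\zeta),\qquad\|v'(x)\|=\tilde O(\zeta),\qquad\|v'(x)\nabla f(x')\|=\tilde O\big(\zeta(\|G(X)\|+\sigma)\big).$$
For DRGD, the gradient step from $\bar B(X,\sigma/2)$ has length $o(\sigma)$, and denoising returns the result to within $o(\sigma)$ of $X$. For DLF, the vector field is $\eta(X-x)+o(\sigma)$, which points inward on the boundary of that ball. ∎

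**Lemma 9 (Two samples suffice).** *Let $\mathcal X$ be good, $h=\tilde O(\sigma)$ and $\operatorname{dist}(x,\mathcal M)=\tilde O(\sigma)$. If $X,X'\in\mathcal X\cap B(\pi(x),r)$ with $r\le h$, then for every vector $u$,*
$$u^\top v'(x)u\ge\ell^{-O(1)}\,e^{-r^2/2\sigma^2}\,\langle u,X-X'\rangle^2/\sigma^2 .$$

*Proof.* Multiply the numerator and denominator in (1) by $e^{\nu^2/2\sigma^2}$. By (2) and goodness, the denominator is then $\tilde O(1)$, and the numerators for $X$ and $X'$ are at least $\frac12e^{-r^2/2\sigma^2}$. The variance in direction $u$ is at least the smaller of these two weights times $\frac12\langle u,X-X'\rangle^2$. ∎

It is convenient to track DRGD just before denoising. Then $x_t=v(y_t)$ and $y_{t+1}=\Phi(y_t)$, where
$$\Phi(y)=v(y)-\gamma\,v'(v(y))\nabla f(v(y)).$$

**Lemma 10 (Descent).** *Let $\mathcal X$ be good, $h=\tilde O(\sigma)$ and $y\in\mathcal T(\tau/2)$. Put $q=\pi(y)$, $G=G(q)$ and $J=v'(v(y))$. If $\gamma\|J\|$ is at most a small constant, then $\Phi(y)\in\mathcal T(\tau/2)$ and*
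$$f(\pi(\Phi(y)))\le f(q)-\tfrac\gamma2\,G^\top JG+\tilde O(\sigma\|G\|+\sigma^2).$$

*Proof.* Apply Lemma 7, and (3) at $v(y)$ with $g=\nabla f(v(y))-G$. This gives
$$\Phi(y)=q-\gamma JG+\tilde O(\sigma).\tag{4}$$
Expand $f\circ\pi$ at $q$, where its gradient is $G$. The quadratic remainder is at most $C\gamma^2\|J\|\,G^\top JG+\tilde O(\sigma^2)$. ∎

## B Proofs of Proposition 1 and Theorem 2

### B.1 Two sampling lemmas

**Lemma 11.** *Let $E\subseteq\mathcal M$ and $nr^k=O(\log n)$. Suppose that*
$$n\mu(E)\exp\big(-n\omega_kr^k\sup\nolimits_E\rho\big)\to\infty .$$
*Then w.h.p. some sample in $E$ has no other sample within distance $r$.*

*Proof.* Let $I$ count such samples. Then
$$\mathbb EI=(1+o(1))\,n\int_Ee^{-n\mu(B(p,r))}\,d\mu(p)\to\infty .$$
Pairs more than $2r$ apart have disjoint balls, so they contribute at most $(1+o(1))(\mathbb EI)^2$ to $\mathbb EI^2$. The counted samples are $r$-separated, so by packing the other pairs contribute $O(\mathbb EI)$. Apply Chebyshev's inequality. ∎

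**Lemma 12.** *For $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ with the following property. For $z\in\mathcal M$ and small $r$, with probability at least*
$$1-C_\theta\exp\big(-(1-\theta)n\rho(z)\omega_kr^k\big),$$
*for every $p\in\mathcal M\cap B(z,r)$ and every unit vector $u$ with $\|P_pu\|\ge\frac12$, the ball $B(p,r)$ contains samples $X,X'$ with $|\langle u,X-X'\rangle|\ge c_\theta r$.*

*Proof.* In the graph chart at $z$, cover the ball of radius $3r$ by a grid of cubes of side $c_\theta r$. If the conclusion fails, the samples in some $B(p,r)$ lie, in this chart, in a slab of width $3c_\theta r$. The cubes that lie in the image of $B(p,r)$ and miss the slab are then empty. Their total volume is at least $(1-Cc_\theta)\omega_kr^k$.

There are only a constant number of unions of cubes, and a set $U$ is empty with probability at most $e^{-n\mu(U)}$. Choose $c_\theta$ small and take a union bound. ∎

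### B.2 Proof of Proposition 1

For part 1, Lemma 11 gives a sample isolated to radius $r=c(\log n/n)^{1/k}$. Since $r/\sigma\ge c(\log n)^{\theta/k}$, Lemma 8 shows that the Jacobian there tends to zero.

For part 2, order the samples by $Z_i=n^{1/k}\|X_i-p\|$, and put $\Delta=Z_2^2-Z_1^2$. The pair $(Z_1,Z_2)$ converges in law to the two smallest radii of a homogeneous Poisson process. Hence $Z_1$ and $1/\Delta$ are tight. So is $\sum_ie^{-Z_i^2}$, which has bounded mean.

Let $\varepsilon=\sigma^2n^{2/k}\to0$. For $\varepsilon\le1/8$ and $i\ge2$ we have $W_i(p)\le e^{-\Delta/4\varepsilon}e^{-2(Z_i^2-Z_1^2)}$. Therefore
$$\sigma^{-2}\sum_iW_i(p)\|X_i-X_1\|^2=O_{\mathbb P}\big(\varepsilon^{-1}e^{-\Delta/4\varepsilon}\big)\to0 .$$
This sum bounds both $\|v'(p)\|$ and $\|v(p)-X_1\|^2/\sigma^2$. ∎

### B.3 Proof of Theorem 2

**Part 1.** Choose a closed ball $E$ in $\mathcal M$ on which $\Theta\rho<1$ and $G\neq0$. Take $r=\sigma(\sqrt{2\ell}+\log\ell)$, so that $n\omega_kr^k\sim m$. Lemma 11 gives a sample in $E$ isolated to radius $r$. Here $\zeta/\sigma$ is negligible, so Lemma 8 applies.

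For the other parts, write $R_b=\sigma\sqrt{2b\ell}$. Then
$$e^{-R_b^2/2\sigma^2}=\sigma^b,\qquad n\omega_kR_b^k=b^{k/2}m .$$

**Part 2.** Fix $b_0\in(\alpha,1)$. We claim that for some $\theta>0$, w.h.p.
$$G(q)^\top v'(x)G(q)\ge\sigma^{1-\theta/2}\|G(q)\|\tag{5}$$
whenever $q\in\mathcal M$, $\|x-q\|=\tilde O(\sigma)$ and $\|G(q)\|\ge\sigma^{1-b_0}$.

For $b\in\{b_0,b_0+\theta,\dots\}\cap[b_0,1)$, consider the layer
$$\sigma^{1-b}\le\|G(q)\|\le\sigma^{1-b-\theta},$$
omitting the upper bound in the last layer. Cover the corresponding points $\pi(x)$ by balls of radius $R_{b-\theta}$, and apply Lemma 12 to each ball.

By the Morse property, each layer except the last lies within $O(\sigma^{1-b-\theta})$ of the critical points. It therefore needs at most $n^{b+\theta+o(1)}$ balls, on which $\rho\ge\rho_*-o(1)$. Its failure probability is at most
$$n^{\,b+\theta-(1-\theta)\Theta\rho_*(b-\theta)^{k/2}+o(1)} .$$
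For the last layer the bound is $n^{1-(1-\theta)\Theta\rho_{\min}(1-2\theta)^{k/2}+o(1)}$. If $\Theta=\infty$, these bounds hold with any finite value in its place.

We have $\Theta\rho_*b^{k/2}>b$ on $[b_0,1]$ and $\Theta\rho_{\min}>1$. Thus all the exponents are negative for small $\theta$. Lemma 9 now gives $u^\top v'(x)u\ge\sigma^{b-\theta+o(1)}$ for $u=G(q)/\|G(q)\|$, which proves (5).

*DRGD.* Here $h\le C\sigma\sqrt\ell$, so $\gamma\|v'\|\to0$ uniformly on $\mathcal T(\tau/2)$. Hence $y_1\in\mathcal T(\tau/2)$, and Lemma 10 applies at every later step. Put $q_t=\pi(y_t)$, so that $\|x_t-q_t\|\le4h$. By (5), $f(q_t)$ drops by at least $\sigma^2$ whenever $\|G(q_t)\|\ge\sigma^{1-b_0}$. This cannot happen at all late times, so $\mathcal E_{\rm DRGD}\le2\sigma^{1-b_0}$.

*DLF.* By Lemma 7 and (3), the distance $\nu$ to $\mathcal M$ satisfies $\dot\nu\le-\eta\nu+\tilde O(\sigma)$ while $0<\nu<\tau/2$. Orbits therefore stay in the tube and accumulate within $\tilde O(\sigma)$ of $\mathcal M$.

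DLF is the gradient flow of $f(v(x))-\eta\sigma^2\log\sum_ie^{-\|x-X_i\|^2/2\sigma^2}$. Every accumulation point $x$ is thus an equilibrium:
$$v'(x)\nabla f(v(x))=\eta(v(x)-x)=\tilde O(\sigma).$$
By (3), $v'(x)G(q)=\tilde O(\sigma)$ for $q=\pi(x)$. This contradicts (5) unless $\|G(q)\|<\sigma^{1-b_0}$. Letting $b_0\downarrow\alpha$ finishes part 2.

**Part 3.** Fix $b\in(0,\alpha)$. Since $\Theta\rho_*b^{k/2}<b$, we can choose $b'\in(b,1)$ with $\Theta\rho_*b'^{\,k/2}<b$. Let $E$ be the annulus with radii $\sigma^{1-b}$ and $2\sigma^{1-b}$ around a critical point where $\rho=\rho_*$. Then $\|G\|\asymp\sigma^{1-b}$ on $E$, and $n\mu(E)=n^{b+o(1)}$.

Lemma 11 gives a sample $X\in E$ isolated to radius $R_{b'}$. It satisfies $\zeta(1+\|G(X)\|/\sigma)\le\sigma^{b'-b-o(1)}$, so it traps both algorithms. Both errors are therefore at least $c\sigma^{1-b}$. Let $b\uparrow\alpha$. ∎

## C One step with a fresh sample

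In this appendix $c\le m\le C\log\log n$. Put
$$w=\log\ell,\qquad r_0=n^{-1/k},\qquad r_1=wr_0,\qquad\varepsilon=\sigma^2/r_0^2=\ell^{-1+o(1)} .$$
Then $cw\ell\le r_1^2/\sigma^2\le\ell^{1+o(1)}$, so Lemma 7 can be used with $r=r_1$.

Let $\mathcal X$ be a Poisson process of intensity $n\mu$. We use the Mecke formula [13, Chapter 4], which states that for $\psi\ge0$,
$$\mathbb E\sum_{X_1,\dots,X_j\in\mathcal X\text{ distinct}}\psi\big(X_1,\dots,X_j,\mathcal X\setminus\{X_1,\dots,X_j\}\big)=n^j\!\int\mathbb E\,\psi(z_1,\dots,z_j,\mathcal X)\,d\mu^{\otimes j}.$$

Fix $y$ with $\nu=\operatorname{dist}(y,\mathcal M)\le\ell^{-4}$. Write $q=\pi(y)$, $x=v(y)$ and $J=v'(x)$. Let $u$ be a unit tangent vector at $q$ with $G(q)=\|G(q)\|u$. All estimates below are uniform in $y$ and in $\gamma\le1$.

### C.1 Long steps and caught steps

The step is *regular* if $\mathcal X$ is good, meets $B(q,r_1)$, and any two of its points in $B(q,40r_1)$ satisfy
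$$|\langle u,X-X'\rangle|\ge\sigma e^{-w^2/8}.$$
Irregular steps have negligible probability. Indeed, $B(q,r_1)$ is empty with probability at most $e^{-cw^k}$, and the expected number of violating pairs is at most $Cw^{2k}(e^{-w^2/8}+r_1)$. On a regular step, Lemma 7 gives $\|\pi(x)-q\|\le8r_1$ and $\|J\|\le\ell^{1+o(1)}$.

Let $A$ and $A'$ be the nearest and second nearest points to $q$. There is a *tie* if $\|A'-q\|^2-\|A-q\|^2\le w^2\sigma^2$. On a regular step without a tie, (2) shows that $\|x-A\|/\sigma$ is negligible. Since $k\ge2$,
$$\mathbb E\,\#\big\{X\ne X'\text{ in }\mathcal X\cap B(q,2r_1):\ \big|\|X-q\|^2-\|X'-q\|^2\big|\le w^2\sigma^2\big\}\le\ell^{-1+o(1)}.\tag{6}$$

Define
$$L=\max\{\log(\gamma/\sigma),0\},\qquad R_\pm=\sigma(\sqrt{2L}\pm w)_+,\qquad V=n\rho(q)\omega_k(2L\sigma^2)^{k/2}.$$
A regular step is:

- *long* if $B(\pi(x),R_-)$ contains two points;
- *caught* if there is no tie and $A$ has no other point within distance $R_+$.

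These two events are disjoint. On a caught step, $A$ is a trap by Lemma 8, because $\zeta\le e^{-L-(w-2)^2/2}+\sigma^{10}$.

On a long step $R_->0$, so $R_-^2/2\sigma^2\le L-w^2/2$ and $\gamma e^{-L}=\sigma$. Lemma 9 gives $\gamma u^\top Ju\ge\ell^{-O(1)}\sigma e^{w^2/4}$. If also $\|G(q)\|\ge c$ and $\gamma\|J\|=o(1)$, then Lemma 10 yields
$$f(\pi(\Phi(y)))\le f(q)-\sigma e^{w^2/5}.\tag{7}$$

**Lemma 13 (Dichotomy).**

1. $\mathbb P(\text{caught})\ge ce^{-V}$.
2. $\mathbb P(\text{not long})\le\ell^{o(1)}e^{-V}$.
3. $\mathbb P(\text{neither long nor caught})\le\ell^{-1/2+o(1)}\,\mathbb P(\text{caught})$.
4. *With probability at least $1-\ell^{-1+o(1)}$, the step is regular and $\|J\|$ is negligible.*

*Proof.* Since $V=O(w)$, we have $e^{-V}\ge\ell^{-O(1)}$, and irregular steps can be ignored. Also $R_+\le Cw^{1/k}r_0$. Hence, for $p\in\mathcal M\cap B(q,40r_1)$ and $r\ge0$,
$$|r-\sigma\sqrt{2L}|\le2w\sigma\quad\Longrightarrow\quad|n\mu(B(p,r))-V|\le\ell^{-1/2+o(1)}.\tag{8}$$

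(1) A regular step is caught if some point of $B(q,r_0)$ is isolated to radius $\max\{R_+,3r_0\}$. There is at most one such point, so the Mecke formula gives probability at least $ce^{-V}$.

(2) Take an $(r_0/w)$-net of $\mathcal M\cap\bar B(q,8r_1)$ with $O(w^{2k})$ points. If a regular step is not long, then the ball of radius $(R_--r_0/w)_+$ around some net point contains at most one point. Call this event $F$. Each such ball has mean count $V+O(1)$, so
$$\mathbb P(F)\le Cw^{2k}(1+V)e^{-V}.$$

(3) Suppose first that there is a tie. The event $F$ is preserved when points are deleted. By (6) and the Mecke formula, this case has probability at most $\ell^{-1+o(1)}\mathbb P(F)$.

If there is no tie, the distance from $A$ to its nearest neighbor must lie in $[(R_--\sigma)_+,R_+]$. By (8) and the Mecke formula, this has probability at most $Cw^ke^{-V}\ell^{-1/2+o(1)}$. Combine the two cases with part 1.

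(4) The probability that some point of $B(q,r_1)$ has a neighbor within $w\sigma$ is at most $Cw^{2k}\varepsilon^{k/2}\le\ell^{-1+o(1)}$. Ties are bounded by (6). Outside these events, apply Lemma 8 at $A$ with $r=w\sigma$. ∎

### C.2 The mean Jacobian

Although $J$ is usually negligible, its mean is close to a multiple of the tangent projection.

**Lemma 14.** *There is $\kappa(q)=\ell^{-1+o(1)}$ such that, up to a negligible error,*
$$\mathbb E[J\,\mathbf 1_{\rm regular}]=\kappa(q)P_q+O(\nu\,\ell^{3+o(1)}).$$

*Proof.* **Flattening.** Let $\mathcal Z$ be a Poisson process of constant intensity $n\rho(q)$ in the ball of radius $40r_1$ in $T_q\mathcal M$. Let $\bar v$ be its denoiser, and put $\bar J=\bar v'(\bar v(0))$, with $\bar J=0$ if $\mathcal Z$ is empty. Orthogonal invariance gives $\mathbb E\bar J=\kappa(q)P_q$ for a scalar $\kappa(q)$.

On this ball, the intensity of $\mathcal X$ in the graph chart differs from that of $\mathcal Z$ by total mass $O(w^kr_1)$. We can therefore couple them to agree outside an event of negligible probability. On a regular step, Lemma 7 lets us discard all other points.

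Put $\Lambda=r_1^2/\sigma^2$ and $\Delta=(\nu+r_1)\Lambda$. By (2), the logarithms of the weights defining $x$ and $\bar v(0)$ differ by $O(\Delta)$. Hence $x-q=\bar v(0)+O(\Delta r_1)$. The logarithms of the weights defining $J$ and $\bar J$ then differ by $O(\Delta\Lambda)=o(1)$, so $\|J-\bar J\|=O(\Delta\Lambda^2)$.

Since $\bar J$ and $J\mathbf 1_{\rm regular}$ are $O(\Lambda)$, the stated expansion follows. It remains to estimate $k\kappa=\mathbb E\operatorname{tr}\bar J$. Measure lengths in units of $r_0$. The intensity is now $\rho(q)$, the noise variance is $\varepsilon$, and the ball has radius $40w$. Outside an event of negligible probability it contains at most $\ell$ points.

**Lower bound.** With probability at least $c\varepsilon^2$, the ball $B(0,10)$ contains exactly two points $A,A'$, and they satisfy
$$\|A\|,\|A'\|\le2,\qquad\|A-A'\|\ge1,\qquad\big|\|A\|^2-\|A'\|^2\big|\le\varepsilon^2 .$$
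Then $\bar v(0)=(A+A')/2+O(\varepsilon)$. At this point both weights are at least $c$, so $\operatorname{tr}\bar J\ge c/\varepsilon$. Thus $\kappa\ge c\varepsilon$.

**Upper bound.** Write $\lesssim$ for inequality up to a power of $w$, and put $\delta=w^2\varepsilon$. For $\|z\|\le40w$ and any $b$, a shell
$$\{X\in B(0,40w):|\|X-z\|^2-b|\le\delta'\}$$
has volume $\lesssim\delta'$.

Call a point *active at $z$* if its squared distance to $z$ exceeds the smallest one by at most $\delta$. Inactive points have negligible total weight. With $z=\bar v(0)$, up to a negligible error,
$$\operatorname{tr}\bar J\le\varepsilon^{-1}\sum_{\{X,X'\}\text{ active at }z}\|X-X'\|^2 .$$
We also always have $\operatorname{tr}\bar J\lesssim1/\varepsilon$.

Pairs with $\|X-X'\|^2\le5\delta$ contribute $\lesssim\delta^{k/2}\lesssim\varepsilon$ in expectation. Call the other pairs *far*. We distinguish four cases.

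- *Only one point is active at $0$.* Then $z$ is negligibly close to that point, and no far pair is active at $z$.

- *At least three points are active at $0$.* Two of them lie in a shell determined by the third. This has probability $\lesssim\varepsilon^2$, so it contributes $\lesssim\varepsilon$.

- *Exactly two points $A,A'$ are active at $0$, and some far pair $\{X,X'\}$ with $X'\notin\{A,A'\}$ is active at $z$.* Here $z$ is negligibly close to the value $z_{AA'}$ at $0$ of the denoiser of $\{A,A'\}$. Thus $A'$ lies in a shell determined by $A$, and $X'$ lies in a shell determined by $A,A',X$. By the Mecke formula this has probability $\lesssim\varepsilon^2$, so it contributes $\lesssim\varepsilon$.

- *Exactly two points $A,A'$ are active at $0$, and they form the only far pair active at $z$.* Put $D=\|A-A'\|$ and $b=|\|A\|^2-\|A'\|^2|$. Then
$$D^2\tanh(b/4\varepsilon)=\big|\|z_{AA'}-A\|^2-\|z_{AA'}-A'\|^2\big|\le2\delta .$$
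Since $D^2>5\delta$, this forces $b\le C\varepsilon\delta/D^2$. For $D$ in one dyadic range, the expected number of such pairs is $\lesssim\varepsilon^2/D^2$, and each contributes $D^2/\varepsilon$. There are $O(w)$ ranges.

Hence $\kappa\lesssim\varepsilon$, and $\kappa=\ell^{-1+o(1)}$. ∎

## D Proofs of Theorems 4 and 5

### D.1 From fresh samples to one training set

We keep the setting of Appendix C. Let $\mathcal X_0,\mathcal X_1,\dots$ be independent Poisson processes of intensity $n\mu$. Define the *resampled chain* by
$$y_0=p_0,\qquad y_{t+1}=\Phi_{\mathcal X_t}(y_t).$$
The subscript indicates the training set, and the chain stays put if that set is empty. Let $q_t$ be a measurably chosen point of $\mathcal M$ closest to $y_t$.

**Lemma 15 (Coupling).** *Let $N\le\ell^{O(1)}$ be deterministic and $T\le N$ random. Suppose that w.h.p. $y_0,\dots,y_T\in\mathcal T(\tau/2)$ and (7) holds at every step $t<T$. Then the chain can be coupled with an i.i.d. sample $\mathcal X$ of size $n$ so that, w.h.p., DRGD on $\mathcal X$ satisfies*
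$$\|x_t-v_{\mathcal X_t}(y_t)\|\le\sigma/4\qquad(t\le T).$$
*Moreover, w.h.p., if step $T$ is caught at a point $A$, then $A\in\mathcal X$ and $x_t\in\bar B(A,\sigma/2)$ for all $t\ge T$.*

*Proof.* **Pasting.** Put $H=\sigma e^{w^2/6}$. For $t\le N$ let $U_t=B(q_t,H)\setminus\bigcup_{i<t}U_i$, and let $U_{N+1}$ be the rest of $\mathcal M$. Each $U_t$ is determined by $\mathcal X_0,\dots,\mathcal X_{t-1}$. Thus for $\varphi\ge0$ the factors
$$\exp\Big(-\sum_{X\in\mathcal X_t\cap U_t}\varphi(X)+n\int_{U_t}(1-e^{-\varphi})\,d\mu\Big)$$
have conditional mean one. Their product has mean one, so $\mathcal X'=\bigcup_{t\le N+1}(\mathcal X_t\cap U_t)$ has the Laplace functional of a Poisson process of intensity $n\mu$.

Obtain $\mathcal X$ from $\mathcal X'$ by adding independent points or deleting uniformly chosen ones. This changes $O_{\mathbb P}(\sqrt n)$ points. The set $\bigcup_{t\le N}U_t$ has mass at most $n^{-1+o(1)}$ and contains at most $n^{o(1)}$ points of $\mathcal X'$ in expectation. So w.h.p. it is unaffected.

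By (7) and the Lipschitz continuity of $f$ on $\mathcal M$, the balls $B(q_t,H)$ with $t\le T$ are disjoint. Therefore, w.h.p., $\mathcal X$ agrees with $\mathcal X_t$ on $B(q_t,H)$ for every $t\le T$, and all these sets are good.

**Shadowing.** Apply Lemma 7 with $r=h$ and $r'=H/2$. At points of $\mathcal T(\tau/2)$ that project into $B(q_t,H/2)$, the denoisers of $\mathcal X$ and $\mathcal X_t$, and their Jacobians, differ by at most $\Delta=\exp(-e^{w^2/4})$.

Differentiating (1) shows that $\|v'\|\le C\sigma^{-2}$ and $\|v''\|\le C\sigma^{-4}$ for every training set in $\mathcal M$. So $\Phi$ is globally $\sigma^{-O(1)}$-Lipschitz. The distance $e_t$ between $y_t$ and $\Phi_{\mathcal X}^t(p_0)$ consequently satisfies $e_{t+1}\le\sigma^{-O(1)}(e_t+\Delta)$. For $t\le T$ we get
$$e_t\le e^{O(N\ell)}\Delta ,$$
which is smaller than every power of $\sigma$. This proves the first claim.

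If step $T$ is caught, then $A$ is also isolated to radius $R_+$ in $\mathcal X$, and $\|x_T-A\|\le\sigma/2$. Lemma 8 finishes the proof. ∎

We will also use a consequence of Lemma 13(3). Let $T$ be the first step that is not long, and stop the chain if its distance to $\mathcal M$ exceeds $\ell^{-4}$. Summing over the steps taken gives
$$\mathbb P(\text{step $T$ occurs and is not caught})\le\ell^{-1/2+o(1)}\sum_t\mathbb P(T=t,\ \text{step $t$ is caught})\le\ell^{-1/2+o(1)}.\tag{9}$$

### D.2 Proof of Theorem 4

**The resampled chain follows the flow.** Fix $S'>0$ and define the clock
$$s_t=\gamma\sum_{i<t}\kappa(q_i).$$
By Lemma 14, it first reaches $S'$ at an index $N'=\ell^{a+1+o(1)}$. Stop the chain at $N'$ or at its first irregular step.

On a regular step $\gamma\|J_t\|\le\ell^{1-a+o(1)}$, and (3) gives $P_{q_t}^\perp J_t=\tilde O(\sigma)$. Expanding $\pi$ in (4), we obtain
$$q_{t+1}=q_t-\gamma J_tG(q_t)+O(\gamma^2\|J_t\|^2)+\tilde O(\sigma),\qquad\operatorname{dist}(y_{t+1},\mathcal M)\le\ell^{2-2a+o(1)}.$$
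Since $a>3$, Appendix C applies at the next step. By induction and a union bound, w.h.p. no step up to $N'$ is irregular.

The error in Lemma 14 is $\ell^{5-2a+o(1)}=o(\kappa)$. Taking traces there also gives $\mathbb E[\|J_t\|\mathbf 1_{\rm regular}\mid y_t]=O(\kappa(q_t))$. Thus the increment $(q_{t+1}-q_t)\mathbf 1_{\rm regular}$ has conditional mean
$$-(s_{t+1}-s_t)\,(G(q_t)+o(1))$$
and conditional second moment $o(s_{t+1}-s_t)$. Doob's inequality yields, uniformly in $t\le N'$,
$$q_t=p_0-\sum_{i<t}(s_{i+1}-s_i)G(q_i)+o_{\mathbb P}(1).$$
As $G$ is Lipschitz, Gronwall's inequality gives
$$\max_{t\le N'}\|q_t-\phi(s_t)\|\to0\quad\text{in probability}.\tag{10}$$

We may therefore also stop the chain if $\|q_t-\phi(s_t)\|$ exceeds a small constant. The flow meets no critical point on $[0,S']$, so $\|G(q_t)\|\ge c$ until then, and (7) holds at each long step. Since $L\sim\ell$, the quantity $V$ at step $t$ satisfies
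$$e^{-V}=\ell^{-\beta\rho(q_t)+o(1)}.\tag{11}$$

**Part 1.** Take $S'=S<s_c$. Along the stopped chain $\beta\rho(q_t)\ge a+1+c$. By (11), Lemma 13(2) and a union bound, w.h.p. all steps before $N'$ are long. Apply Lemma 15 with $T=N'$. The claim follows from (10) and $\|v_{\mathcal X_t}(y_t)-q_t\|\le4h$.

**Part 2.** Fix a small $\theta>0$, take $S'=s_c+\theta$, and let $T$ be the first step that is not long. The argument for part 1 shows that $s_T\ge s_c-\theta$ w.h.p.

The clock spends $\ell^{a+1+o(1)}$ steps in $[s_c+\theta/2,s_c+\theta]$. By (11) and Lemma 13(1), each of these is caught with conditional probability at least $\ell^{-(a+1)+c}$. Hence $T<N'$ w.h.p.

By (9), step $T$ is caught w.h.p. Lemma 15 transfers both the trajectory and the trap to DRGD on one training set. Letting $\theta\to0$ sufficiently slowly completes the proof. ∎

### D.3 Proof of Theorem 5

Passing to subsequences, we may assume that $m\ge c$ or $m\to0$.

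Suppose that $m\ge c$. Since $L\le\ell$, there is $\theta\in(0,1/2)$ such that $e^{-V}\ge\ell^{-1+2\theta}$ near $p_0$. Run the resampled chain for $N=\lceil\ell^{1-\theta}\rceil$ steps. By Lemma 13(4), (4) and induction, w.h.p. all these steps are regular with negligible Jacobian, and the chain stays negligibly close to $p_0$. In particular, (7) holds at each long step.

By Lemma 13(1), the probability that none of the $N$ steps is caught is at most $e^{-c\ell^\theta}+o(1)$. By (9), w.h.p. the first step that is not long is caught. Lemma 15 now shows that DRGD stays within $o(1)$ of $p_0$ forever.

Suppose instead that $m\to0$. Then $r=\sigma(\sqrt{2\ell}+\log\ell)=o(n^{-1/k})$. By the tightness established in Appendix B.2, the sample $A$ nearest to $p_0$ is w.h.p. isolated to radius $r$. It is a trap by Lemma 8, and $x_0\in\bar B(A,\sigma/2)$ w.h.p. by Proposition 1. ∎
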